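\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{Learning without Tree Search:\\ Linear Critics and Coverability Are Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods learn from trajectories, whereas tree search draws several successors of the same state. We prove that this difference cannot be overcome by a better algorithm, even when the optimal Q-function is exactly linear in known features and one distribution has a small mismatch coefficient with respect to every policy. We construct such MDPs in which the dimension, the number of actions, the horizon and the mismatch are all at most $n$. Every trajectory-based algorithm needs $\exp(2^{c\sqrt{\log n}})$ episodes to find a $1/n$-optimal policy, which exceeds every quasi-polynomial in $n$. A known algorithm that uses one step of lookahead solves the same MDPs with polynomially many samples. The construction embeds an interactive proof in the dynamics, so that almost all wrong critics satisfy the Bellman equation given everything the learner has seen.
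\end{abstract}

\section{Introduction}

Policy gradient (PG) methods in reinforcement learning (RL) improve a policy using the trajectories it generates. Their global guarantees depend on a mismatch coefficient, which measures how well a reference distribution covers the states that matter \cite{AKLM}. Koren et al.\ \cite{Koren} studied Policy Gradient with Tree Search (PGTS), which applies several Bellman backups to the critic before each update. They proved that its set of stationary policies shrinks as the depth grows. Their analysis uses exact backups, and they identify sample-based lookahead with function approximation as the next step.

In a large stochastic environment, an accurate backup needs several successors of one state-action pair, and a trajectory supplies only one. It is therefore important to know whether lookahead is necessary, or whether a better trajectory-based method could do as well. We ask this under two standard assumptions taken together. The first is that $Q^*$ is linear in known features. The second is \emph{coverability} \cite{Xie}: some distribution has a small mismatch coefficient with respect to all policies.

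With lookahead, these assumptions suffice. Mhammedi, Foster and Rakhlin \cite{MFR} showed that coverability and a realizable class of critics give polynomial sample complexity if successors can be redrawn. Without lookahead, the known guarantees add a further assumption, such as Bellman completeness \cite{Xie}, realizable density ratios \cite{Amortila}, or linearity of $V^*$ as well as $Q^*$ \cite{Du}.

Earlier lower bounds do not decide the matter. Those of \cite{WAS,WSG} for linear $Q^*$ hold even with a simulator, so their instances cannot have small coverability. The separation between trajectories and revisiting states in \cite{WWK,LiRevisit} uses exponentially many actions, which makes coverability exponential. The lower bounds of \cite{Foster,Jia} have good coverage, but they concern offline data. The lower bound of \cite{LiReset} concerns a learner that has a policy class and no critic.

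We prove that lookahead is necessary. No trajectory-based algorithm has polynomial, or even quasi-polynomial, sample complexity under linear $Q^*$ and coverability (Theorem~\ref{thm:main}). The bound is information-theoretic. It applies to every PG or actor-critic method, with any exploration rule and unlimited computation.

The main difficulty is linearity. An online learner can test any one critic by running its greedy policy. A hard instance thus needs far more plausible critics than dimensions, and they must remain plausible although the state retains very little about past actions. We meet these requirements with an interactive proof about a hidden polynomial. Several ingredients are borrowed. Checking claims along lines comes from \cite{LFKN,GKR}, and eliciting a number with a quadratic penalty is a proper scoring rule \cite{Savage}. Letting values decay until rewards are uninformative follows \cite{WAS}. Hiding part of the state behind random labels follows \cite{Foster,Jia}. The new step is a mechanism that lets a linear critic decay while it stays Bellman consistent on the observed history.

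\section{Preliminaries}

We consider finite episodic Markov Decision Processes (MDPs) with horizon $H$, action set $\mathcal A$, a fixed initial state and rewards in $[0,1]$. The expected return of a policy $\pi$ is $J^\pi$, the optimal return is $J^*$, and $Q^*_h$ is the optimal Q-function at step $h$. We write $d_h^\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$ at step $h$. The \emph{coverability} is the smallest achievable mismatch coefficient:
\begin{equation}\label{eq:cov}
C=\max_h\ \inf_{\mu}\ \sup_\pi\Bigl\|\frac{d_h^\pi}{\mu}\Bigr\|_\infty
 =\max_h\sum_{s,a}\sup_\pi d_h^\pi(s,a).
\end{equation}
Here $\mu$ ranges over distributions on state-action pairs, and the infimum is attained at $\mu\propto\sup_\pi d^\pi_h$. The MDP has \emph{linear $Q^*$} if $Q_h^*(s,a)=\langle\phi_h(s,a),\theta\rangle$ for all $h,s,a$. The features $\phi_h(s,a)\in\R^d$ are known and have Euclidean norm at most one.

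A \emph{trajectory-based} algorithm plays episodes from the initial state. It may choose each action using everything it has observed, and it finally outputs a policy. An algorithm with \emph{one-step lookahead} may also redraw the reward and successor at the pairs it visits. This is the access that a sampled Bellman backup uses. We quote one result, for comparison only.

\begin{proposition}[SimGolf \cite{MFR}]\label{prop:mfr}
Let $\mathcal Q$ be a known finite class of functions with values in $[0,H]$ that contains $Q^*$. There is an algorithm with one-step lookahead that, with probability $0.99$, returns an $\epsilon$-optimal (possibly mixed) policy after $\mathrm{poly}(H,C,\log|\mathcal Q|,1/\epsilon)$ samples.
\end{proposition}

\section{Method}\label{sec:method}

We first define one controlled process and a family of critics $f_w$. For each $w$ we then pay the Bellman residual of $f_w$ as the reward, which makes $f_w$ the optimal Q-function. The task is to ensure that these payments reveal almost nothing about $w$.

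Let $k$ be a sufficiently large integer, and put
\begin{gather*}
D=2^k,\qquad m=kD,\qquad \eta=m^{-15},\qquad \delta=m^{-5},\qquad R=4m^{13},\\
p=\frac{\eta}{1000m^2},\qquad \lambda=\Bigl(1+\frac{\eta}{12m}\Bigr)^{-1},\qquad T=\frac{20mD}{\eta}.
\end{gather*}
Fix a prime $q\in[m^{25},2m^{25}]$. Let $Y(x)=\sum_{i=0}^4x^i/i!$, which is positive on $\R$. All constants in $O(\cdot)$ are absolute.

\paragraph{Claims.}
Let $W$ be the $D$-dimensional space of multilinear polynomials on $\F_q^k$. Two different restrictions of elements of $W$ to a line agree in at most $k$ points. On an axis-parallel line they agree in at most one point.

A \emph{claim} $(\ell,G)$ consists of a line $\ell$ and a set $G\subseteq\{w|_\ell:w\in W\}$. It is \emph{true for $w$} if $w|_\ell\in G$. A \emph{point claim} $(x,b)$ asserts that $w(x)=b$. We regard it as a claim on a line through $x$, chosen by a fixed rule unless we specify it.

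\begin{example}[Following a claim]
Given $(\ell,G)$, the agent names some $g\in G$. A uniform point $x\in\ell$ is then drawn, and the new claim is $(x,g(x))$. An agent that knows $w$ keeps a true claim true by naming $w|_\ell$. If it makes a \emph{mistake}, meaning $g\ne w|_\ell$, the new claim is true with probability at most $k/q$. One point claim can therefore keep track of a long sequence of answers.
\end{example}

Our critics will be a known scale, times a factor $Y(L(w))$ that is usually close to one, times the indicator that the claim is true. The scale shrinks steadily. An agent whose claim is true despite a mistake has been lucky. We make this luck into evidence that $L(w)$ is about to rise, by just enough to offset the shrinking scale. An agent that made no mistake has no such evidence, and it is compensated by reward instead.

\paragraph{The base process.}
A state has a \emph{visible part} and a hidden \emph{record}. There are $q^{k+1}$ actions, which index the valid actions of each state. Any other action has $f_w=0$ and leads to an absorbing state $\bot$, where $f_w=0$ as well.

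Apart from $\bot$ and the repair states introduced below, the visible part holds the position in the schedule, a \emph{scale} $\Lambda>0$, a \emph{level} $L:W\to\R$ and a claim. We write $I(w)$ for the indicator that this claim is true. Initially $\Lambda=1$, $L=0$, and the claim is true for every $w$.

At a \emph{query} with claim $(\ell,G)$, the valid actions are the $g\in G$, and
\begin{equation}\label{eq:query}
f_w(s,g)=\Lambda\,Y(L(w))\,B_g(w)\,\one\{w|_\ell=g\}.
\end{equation}
The multiplier $B_g$ equals $1$ except in audits. The \emph{nominal move} draws a uniform $x\in\ell$ and continues with the claim $(x,g(x))$.

The process runs for $T$ rounds. Each round inherits only the scale, level and claim, and has the following stages.

\begin{enumerate}
\item \textbf{Opening.} One query is made on the inherited claim.

\item \textbf{Walk.} There are $k$ warm-up queries, followed by $m$ \emph{scored} queries. Each uses an axis-parallel line through the claimed point, with the directions cycling through $1,\dots,k$. For scored query $t$, write $\ell_t$, $g_t$ and $x_t$ for its line, action and new point.

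A uniform index $\tau\in\{1,\dots,m\}$ is drawn at the start of the walk. After $g_\tau$ is played, $x_\tau$ is drawn in a special way. Draw $2m$ distinct uniform points $y_1,\dots,y_{2m}\in\ell_\tau$ and independent uniform functions $\zeta_1,\dots,\zeta_{2m}:\F_q\to\{\pm1\}$. Then choose an index $j$ with probability
\begin{equation}\label{eq:tilt}
\frac1{2m}\Bigl(1+\frac12\zeta_j(g_\tau(y_j))-\frac1{4m}\sum_{i=1}^{2m}\zeta_i(g_\tau(y_i))\Bigr),
\end{equation}
and set $x_\tau=y_j$. Averaging over $\zeta$ shows that $x_\tau$ is still uniform on $\ell_\tau$.

For $t>\tau$, let $x_t^0,x_t^1$ be the points of $\ell_t$ whose moving coordinate is $0$ and $1$, and draw independent uniform functions $\xi_t^0,\xi_t^1:\F_q\to\{0,1\}$. The record stores $\tau,y,\zeta,j,g_\tau$, the later $\ell_t$ and $\xi_t$, and the running parity
\[
\nu=\sum_{t>\tau}\sum_{i\in\{0,1\}}\xi_t^i(g_t(x_t^i))\pmod 2.
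\]
It stores nothing else about the actions.

\item \textbf{Checkpoint.} There is one valid action, with $f_w=\Lambda Y(L(w))I(w)$. The nominal move multiplies the scale by $\lambda$, keeps the claim, and takes one of three equally likely branches.
\begin{itemize}
\item \emph{Silent:} erase the record and end the round.
\item \emph{Reveal:} add $u(w)=\eta\sum_i\zeta_i(w(y_i))$ to the level, erase the record and end the round.
\item \emph{Audit:} move the record to the visible part and go to stage 4.
\end{itemize}

\item \textbf{Audit.} This stage ensures that repeated luck is counted only once. Define $Z=(Z_1,Z_2,Z_3)$ by
\[
Z_1(w)=\sum_i\one\{w(y_i)=g_\tau(y_i)\},\quad
Z_2(w)=\one\{w(y_j)=g_\tau(y_j)\},\quad
Z_3(w)=\sum_{t>\tau,\,i}\xi_t^i(w(x_t^i)).
\]
As functions of $Z$, put
\begin{equation}\label{eq:F}
\beta=Z_2-\frac{Z_1}{2m},\qquad \chi=(-1)^{\nu+Z_3},\qquad
F=\beta-\one\{Z_1=Z_2=1\}\chi+\frac1{2m}.
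\end{equation}
Table~\ref{tab} shows that $0\le F\le2$ on $Z(W)$. For $\hat z\in Z(W)$ let
\[
B^{\hat z}(z)=1-\frac\eta2F(\hat z)-\eta\|z-\hat z\|_2^2,
\]
which lies in $[0,1]$ for $z\in[0,2m]^3$. The agent first \emph{announces} some $\hat z\in Z(W)$, with
\[
f_w(s,\hat z)=\Lambda Y(L(w))I(w)B^{\hat z}(Z(w)).
\]
Write $Z(w)=\sum_ic_i(w(v_i))$, where the $v_i$ list the points $y_1,\dots,y_{2m}$ and $x_t^0,x_t^1$ for $t>\tau$, and $c_i:\F_q\to\{0,1\}^3$. One query follows for each $v_i$, on a line through $v_i$ and the claimed point. These states also hold $\hat z$ and a tally $z$, initially zero. At the $i$-th of them, the action $g$ adds $c_i(g(v_i))$ to the tally, and
\[
B_g(w)=B^{\hat z}\Bigl(z+c_i(g(v_i))+\sum_{i'>i}c_{i'}(w(v_{i'}))\Bigr).
\]
The nominal move of the last query ends the round. It keeps the new claim with probability $B^{\hat z}$ of the final tally, and otherwise replaces it by a claim with $G=\emptyset$.
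\end{enumerate}

After round $T$ comes a \emph{final} state. Its one valid action has $f_w=\Lambda Y(L(w))I(w)$ and leads to $\bot$.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Outcome of scored query $\tau$ & $(Z_1,Z_2)$ & $\beta$ & $F$\\
\midrule
No mistake & $(2m,1)$ & $0$ & $1/(2m)$\\
Mistake, $w$ and $g_\tau$ agree at no $y_i$ & $(0,0)$ & $0$ & $1/(2m)$\\
Mistake, they agree at some $y_i\neq x_\tau$ & $(1,0)$ & $-1/(2m)$ & $0$\\
Mistake, they agree at $x_\tau$ & $(1,1)$ & $1-1/(2m)$ & $1-\chi$\\
\bottomrule
\end{tabular}
\caption{The possible values of the audited quantities.}\label{tab}
\end{table}

\paragraph{Repairs.}
The nominal moves leave two small errors: a mistake can go unnoticed, and $Y$ is not exactly the exponential function. We cancel both. After a valid action at a query or checkpoint, the nominal move is made with probability $1-p$, and the scale is then also divided by $1-p$. With probability $p$, the record is erased and the process enters a \emph{repair state}, whose scale is half the current one.

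A repair state holds only its position, its scale and a menu of \emph{lotteries}, which are finitely supported distributions over claims. Its valid actions are these lotteries, and $f_w$ is its scale times the probability that the drawn claim is true for $w$. Playing a lottery ends the round with the drawn claim and with $L=0$.

The menu is chosen to represent a function $\Psi$. After action $g$ at a query,
\begin{equation}\label{eq:psi1}
\Psi(w)=-Y(L(w))\,B_g(w)\,\alpha_g(w),\qquad
\alpha_g(w)=\Pr_{x\in\ell}[w(x)=g(x)]-\one\{w|_\ell=g\}.
\end{equation}
After a checkpoint, with $\sigma_1,\dots,\sigma_{2m}$ independent uniform signs,
\begin{equation}\label{eq:psi2}
\begin{gathered}
\Psi(w)=-\frac\lambda3\,I(w)\,\varphi_{\beta(w)}(L(w)),\\
\varphi_\beta(x)=\E\Bigl[\Bigl(1+\frac\beta2\sigma_1\Bigr)Y\Bigl(x+\eta\sum_i\sigma_i\Bigr)\Bigr]-\Bigl(1+\frac{\eta\beta}2\Bigr)Y(x).
\end{gathered}
\end{equation}

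\begin{lemma}[Repair menus]\label{lem:repair}
For each $\Psi$ in \eqref{eq:psi1} or \eqref{eq:psi2} there is a menu of at most $q$ lotteries, depending only on the data in that formula, such that
\[
\max_{\text{lotteries}}\Pr[\text{the drawn claim is true for }w]=\frac12+\frac2p\Psi(w)
\qquad\text{whenever }|L(w)|\le\delta.
\]
\end{lemma}

A round has at most $6m$ steps and includes a factor $\lambda$ or $1/2$. It therefore multiplies the scale by at most $\lambda(1-p)^{-6m}\le e^{-\eta/(20m)}$. Hence $\Lambda\le(1-p)^{-6m}\le2$ throughout, and $\Lambda\le e^{-D}$ at the final state. Also $|L|\le2mT\eta\le m^3$. It follows that
\begin{equation}\label{eq:range}
0\le f_w\le \Lambda m^{12}\le m^{13}.
\end{equation}

\paragraph{Payoffs.}
Let $V_w(s)=\max_af_w(s,a)$ and define the Bellman residual
\[
\Delta_w(s,a)=f_w(s,a)-\E[V_w(s')\mid s,a],
\]
where $s$ includes the record. The process $\cP_w$ is the base process with a visible payoff $\rho$ on each move.
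\begin{itemize}
\item For the valid action at a checkpoint, $\rho=0$ unless the silent branch is taken. In that branch, $\rho\in\{\pm R\}$ has mean $3\Delta_w/(1-p)$.
\item For the valid action at the final state, $\rho\in\{\pm R\}$ has mean $\Delta_w$.
\item In all other cases, $\rho=\Delta_w$.
\end{itemize}
These laws exist by \eqref{eq:range}, and always $\E[\rho\mid s,a]=\Delta_w(s,a)$. The \emph{null process} $\cP_0$ uses the same rules with $\Delta_0$ in place of $\Delta_w$. Here $\Delta_0=-p\Lambda/4$ for valid actions at queries and checkpoints, and $\Delta_0=0$ otherwise.

\paragraph{The MDPs.}
Let $H=6mT+2$, so that the base process is in $\bot$ at step $H$. Let $\mathcal R$ be the finite set of records and $U=\lceil e^{2D}\rceil$. For $w\in W$ and a bijection $\kappa$ from $\mathcal R\times\{1,\dots,U\}$ to a set of labels, the MDP $M_{w,\kappa}$ runs $\cP_w$. Its state is
\[
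\bigl(\text{visible part},\ \text{previous payoff }\rho,\ \kappa(\text{record},i)\bigr),
\]
where $i$ is drawn uniformly at every move. Initially $\rho=0$ and the label is a fixed symbol standing for the empty record. The reward is $(R+\rho)/(2R)\in[0,1]$.

All these MDPs share one state space. At step $h$ it consists of all triples of a visible part possible at that step, a possible payoff and a label. If a triple encodes a base state that is unreachable at step $h$, every action leads to $\bot$ with payoff $f_w$.

\section{Sample Complexity without Lookahead}

We first check that the MDPs satisfy both assumptions. We then show that their trajectories are almost those of the null process. All proofs are in the appendix.

\paragraph{The MDPs are linear and coverable.}
Each critic is a sum of terms that read $w$ on only a few lines. Moreover, the level does not depend on the agent's actions, and the rest of the state retains little about them.

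\begin{lemma}[Linearity and coverability]\label{lem:linear}
In $M_{w,\kappa}$,
\begin{equation}\label{eq:Qstar}
Q_h^*=\frac{H-h+1}{2}+\frac{\rho+f_w}{2R}.
\end{equation}
These functions are linear in one feature map that depends on neither $w$ nor $\kappa$. The dimension, the norm of the parameter and the coverability are all $q^{O(k)}$.
\end{lemma}

\paragraph{Wrong critics look Bellman consistent.}
A \emph{visible history} lists the visible parts, actions and payoffs so far. Call it \emph{ordinary for $w$} if two conditions hold. First, the current level, if there is one, satisfies $|L(w)|\le\delta$. Second, if the current state is a checkpoint, then $g_t\ne w|_{\ell_t}$ for some scored query $t$ of this round.

\begin{lemma}[Observed consistency]\label{lem:consistent}
Given the visible history, the current record has the same conditional law in $\cP_w$ as in $\cP_0$. If the history is ordinary for $w$ and the current state $s$ is not final, then for every action $a$,
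\[
\E[\Delta_w(s,a)\mid\text{visible history}]=\Delta_0(s,a).
\]
Away from checkpoints, this equality holds without the expectation.
\end{lemma}

At a checkpoint the residual does depend on the record, and only its conditional mean is independent of $w$. A trajectory shows either information about the record or the payoff, never both. Redrawing the move would show both.

\begin{lemma}[Indistinguishability]\label{lem:tv}
Let an algorithm that sees only visible histories play $N$ episodes. On average over $w\in W$, the total variation distance between its transcripts in $\cP_w$ and $\cP_0$ is at most $4NTe^{-D}$.
\end{lemma}

\paragraph{Lookahead is necessary.}
The optimal expected total payoff in $\cP_w$ is $1$, while in $\cP_0$ no policy has a positive one. This gives our main result.

\begin{theorem}[Lower bound for linear critics under coverability]\label{thm:main}
There is a constant $c>0$ such that, for every sufficiently large $n$, there is a finite family of MDPs with the following properties.
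\begin{enumerate}
\item The MDPs share their states, actions, reward function and features, and each has linear $Q^*$.
\item The quantities $d$, $|\mathcal A|$, $H$, $C$ and $\|\theta\|_2$ are at most $n$. The family has at most $e^n$ distinct optimal Q-functions.
\item Every trajectory-based algorithm that uses at most $\exp\bigl(2^{c\sqrt{\log n}}\bigr)$ episodes outputs, on some MDP of the family, a policy $\hat\pi$ with
\[
\Pr\bigl[J^{\hat\pi}\ge J^*-1/n\bigr]\le0.01.
\]
\end{enumerate}
The last statement also holds for algorithms that use at most $\exp(H^{1/20})$ episodes.
\end{theorem}

Applying Proposition~\ref{prop:mfr} to the class of optimal Q-functions of this family gives the separation.

\begin{corollary}
The family in Theorem~\ref{thm:main} can be solved to accuracy $1/n$ with $n^{O(1)}$ samples using one-step lookahead. For no constant $b$ can it be solved with $\exp((\log n)^b)$ samples from trajectories.
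\end{corollary}

Three questions remain open.
\begin{itemize}
\item Our bound is exponential in a power of $H$, but $d$, $|\mathcal A|$ and $C$ are bounded only by $H^{O(\log H)}$. Can the bound be made exponential in a power of $n$?
\item Does the result hold with two actions? Splitting an announcement into binary choices need not preserve linearity.
\item The algorithm of Proposition~\ref{prop:mfr} is not computationally efficient. Can a sample-based PGTS match its guarantee for linear critics?
\end{itemize}

\section{Conclusion}

An exactly linear optimal critic and small coverability do not make RL from trajectories tractable. One step of lookahead does make it statistically tractable, so the gap appears already between depth zero and depth one. Tree search thus contributes more than a better optimization landscape. By sampling a state several times, it exposes Bellman errors that average to zero along almost every trajectory.

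\begin{thebibliography}{99}\small
\bibitem{AKLM} A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{Amortila} P. Amortila, D. Foster, N. Jiang, A. Sekhari and T. Xie. Harnessing density ratios for online reinforcement learning. \emph{ICLR}, 2024.
\bibitem{Du} S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem{Foster} D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem{GKR} S. Goldwasser, Y. Kalai and G. Rothblum. Delegating computation: Interactive proofs for muggles. \emph{J. ACM}, 2015.
\bibitem{Jia} Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
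\bibitem{Koren} U. Koren, N. Kumar, U. Gadot, G. Ramponi, K. Levy and S. Mannor. Policy gradient with tree search: Avoiding local optimas through lookahead. arXiv:2506.07054, 2025.
\bibitem{LiRevisit} Gen Li, Y. Chen, Y. Chi, Y. Gu and Y. Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. \emph{NeurIPS}, 2021.
\bibitem{LiReset} Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 1992.
\bibitem{MFR} Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024. arXiv:2404.15417.
\bibitem{Savage} L. Savage. Elicitation of personal probabilities and expectations. \emph{JASA}, 1971.
\bibitem{WWK} Y. Wang, R. Wang and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.
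\bibitem{WAS} G. Weisz, P. Amortila and Cs. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{WSG} G. Weisz, Cs. Szepesv\'ari and A. Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem{Xie} T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix
\section{Proofs}

A function on $W$ is a \emph{point function} if it depends only on $w(x)$ for one point $x$. It is a \emph{line function} if it depends only on $w|_\ell$ for one line $\ell$. A product of two point functions is a line function. A function has \emph{weight at most $c$} if it is a sum of line functions whose supremum norms add up to at most $c$.

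\subsection{Proof of Lemma~\ref{lem:repair}}
\begin{proof}
In both cases $\Psi(w)=\psi_{z(w)}(L(w))$, where each $\psi_{\hat z}$ is a polynomial and $z$ is a tuple of functions on $W$. At a query, $z$ consists of $\alpha_g$ and, in an audit, the three coordinates of the unread sum $\sum_{i'>i}c_{i'}(w(v_{i'}))$. At a checkpoint, $z=(I,Z_1,Z_2)$. Thus the first entry $z_0$ is a line function with at most $k+1$ values. There are at most three further entries, each a sum of at most $2m$ point functions with values in $\{0,1\}$.

\emph{Step 1: the polynomials are small.} We claim that $|\psi_{\hat z}|$, $|\psi'_{\hat z}|$ and $|\psi''_{\hat z}|$ are at most $M:=m^{-24}$ on $[-\delta,\delta]$, for all $\hat z\in z(W)$. At a query they are $O(k/q)=O(km^{-25})$, since $0\le\alpha_g\le k/q$ and $0\le B_g\le1$.

At a checkpoint, let $S=\eta\sum_i\sigma_i$. Then $|S|\le1$, $\E S=0$, $\E[\sigma_1S]=\eta$ and $\E S^2=2m\eta^2$. Since $|\beta|\le1$, Taylor's theorem gives, for $i\le2$ and $|x|\le\delta$,
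\[
\varphi_\beta^{(i)}(x)=\frac{\eta\beta}{2}\bigl(Y^{(i+1)}(x)-Y^{(i)}(x)\bigr)+O(m\eta^2).
\]
As $Y'(x)-Y(x)=-x^4/24$, this is $O(\eta\delta^2+m\eta^2)=O(m^{-25})$. The claim follows for large $k$.

\emph{Step 2: $\Psi$ is a maximum of functions of small weight.} For $\hat z\in z(W)$ let
\[
K_{\hat z}=\one\{z_0\ne\hat z_0\}+\sum_{i\ge1}(z_i-\hat z_i)^2.
\]
This vanishes if $z(w)=\hat z$ and is at least $1$ otherwise. For $\hat x\in\eta\mathbb Z\cap[-\delta,\delta]$ define
\[
\Theta_{\hat z,\hat x}=\psi_{\hat z}(\hat x)+\psi_{\hat z}'(\hat x)(L-\hat x)-\frac M2(L-\hat x)^2-2MK_{\hat z}.
\]
There are at most $(k+1)(2m+1)^3(2m^{10}+1)\le q$ such functions.

Suppose $|L(w)|\le\delta$. By Taylor's theorem, the first three terms add up to at most $\psi_{\hat z}(L(w))$. If $\hat z=z(w)$, this equals $\Psi(w)$. Otherwise $\Theta_{\hat z,\hat x}(w)\le M-2M\le\Psi(w)$. The choice $\hat z=z(w)$, $\hat x=L(w)$ is allowed because $L(w)\in\eta\mathbb Z$, and it gives equality. Hence $\max_{\hat z,\hat x}\Theta_{\hat z,\hat x}(w)=\Psi(w)$.

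The function $L-\hat x$ is a sum of point functions with total norm at most $m^3+1$. Its square therefore has weight $O(m^6)$. In the same way $K_{\hat z}$ has weight $O(m^2)$. So each $\Theta_{\hat z,\hat x}$ has weight $O(m^{-18})$, which is at most $p/4=m^{-17}/4000$ for large $k$.

\emph{Step 3: lotteries.} Write one such function as $\Theta=\sum_i\Theta_i$, with nonzero line functions $\Theta_i$ of norms $b_i$ and $\sum_ib_i\le p/4$. Then
\[
\frac12+\frac2p\Theta=\sum_i\frac{4b_i}{p}\cdot\frac{1+\Theta_i/b_i}{2}+\Bigl(1-\sum_i\frac{4b_i}p\Bigr)\cdot\frac12
\]
is a convex combination of line functions with values in $[0,1]$. Each of these is a finite convex combination of indicators of its superlevel sets, allowing the empty set. Every such set is the set of $w$ for which some claim is true. This gives a lottery whose success probability is $\frac12+\frac2p\Theta(w)$ for all $w$. Take one lottery for each $\Theta_{\hat z,\hat x}$.
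\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}
\begin{proof}
\emph{Optimality.} At every state before step $H$, reachable or not, the next payoff $\rho'$ satisfies $f_w(s,a)=\E[\rho'+V_w(s')\mid s,a]$. At step $H$ we have $f_w=0$. So the right side of \eqref{eq:Qstar} satisfies the Bellman optimality equations.

\emph{Linearity.} The function $w\mapsto f_w(s,a)$ is determined by the visible part and the action. The factor $Y(L)$ is a sum of products of at most four point functions, with total norm at most $Y(m^3)$. The indicator of a claim is a line function, and each audit multiplier has weight $O(1)$. At a repair state, $f_w$ is the scale times a mixture of indicators of claims. In every case, $w\mapsto f_w(s,a)$ is a sum of functions that each depend on the restrictions of $w$ to six lines, with total norm $O(m^{12})$.

It is therefore a linear combination, with coefficients $O(m^{12})$, of the indicators
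\[
\one\{w|_{\ell^{(1)}}=g^{(1)},\dots,w|_{\ell^{(6)}}=g^{(6)}\}.
\]
There are at most $(q^{2k}q^{k+1})^6$ of these. Let $\theta_w$ list their values and one further coordinate equal to $1$. Let the features list the coefficients divided by $2R$, followed by $(H-h+1)/2+\rho/(2R)$. Both vectors have norm $q^{O(k)}$. Dividing all features by a common factor $q^{O(k)}$, and multiplying $\theta_w$ by it, gives the required normalization.

\emph{Coverability.} Draw all the randomness of an episode in advance, indexed by the round and the position in it, and call it the \emph{seed}. The seed contains the repair and branch coins, the indices $\tau$, the fresh coordinates of the walks, the moving coordinates of the $y_i$, and the functions $\zeta$ and $\xi$. It also contains an independent uniform variable for each remaining draw. The trajectory is then a function of the seed and the actions.

Fix the seed and a step $h$, and consider action sequences that have not reached $\bot$. The position and scale are the same for all of them. The warm-up overwrites every coordinate of the claimed point, so $\ell_\tau$ and the $y_i$ are the same too. Hence so are $u$ and the level. The lines $\ell_t$ with $t>\tau$ depend in addition only on $j$. We count the possible base states.
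\begin{enumerate}
\item[(a)] A state in a walk, checkpoint or audit is determined by its point claim and, when present, by $j$, $g_\tau$, $\nu$, the announcement and the tally. This gives $q^{O(k)}$ possibilities.
\item[(b)] A repair state that follows an opening is determined by the pair $(\ell,g)$. Any other repair state is determined by a preceding state of type (a) and an action.
\item[(c)] An opening or final state, other than the initial one, is determined by a preceding state of type (a) or (b) and an action.
\end{enumerate}
So $q^{O(k)}$ base states are possible at each step. The state of $M_{w,\kappa}$ is determined by the seed, the preceding base state and the preceding action. It therefore lies in a set $\mathcal S_h$ of size $q^{O(k)}$ that depends on the seed but not on the policy. Consequently
\[
\sum_{s,a}\sup_\pi d_h^\pi(s,a)\le|\mathcal A|\sum_s\Pr[s\in\mathcal S_h]\le q^{O(k)},
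\]
and \eqref{eq:cov} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:consistent}}
\begin{proof}
\emph{The law of the record.} The record is empty except during a walk and at its checkpoint. At each query of the walk, given the full state and a valid action, the repair coin is fresh and the new point is uniform. The repair menu there depends only on visible data. So the law of the next visible part does not depend on the record. Since $V_w$ is a function of the visible part, neither does the payoff. The payoffs thus carry no information about the record, and its conditional law is the same in all the processes.

At a checkpoint this law is as follows. The index $\tau$ is uniform, because the visible walk has the same law for every $\tau$. Given $\tau$, $y$ and $j$, the visible history depends on $\zeta$ only through \eqref{eq:tilt}. By Bayes' rule, $\zeta$ has density
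\begin{equation}\label{eq:post}
1+\frac12\zeta_j(g_\tau(y_j))-\frac1{4m}\sum_i\zeta_i(g_\tau(y_i))
\end{equation}
with respect to the uniform law. The functions $\xi$ remain independent and uniform.

\emph{Values.} Below, $L$, $I$ and $Z$ are evaluated at $w$. All critics are nonnegative, so \eqref{eq:query} gives
\begin{equation}\label{eq:V1}
V_w=\Lambda Y(L)I
\end{equation}
at queries outside audits. The same formula holds at checkpoints and final states. At the $i$-th audit query,
\begin{equation}\label{eq:V2}
V_w=\Lambda Y(L)I\,B^{\hat z}\Bigl(z+\sum_{i'\ge i}c_{i'}(w(v_{i'}))\Bigr).
\end{equation}
Announcing $\hat z\ne Z$ loses at least $\eta$ in the quadratic term of $B^{\hat z}(Z)$. It gains at most $\eta$ in the other term, because $0\le F\le2$. So at an announcement state,
\begin{equation}\label{eq:V3}
V_w=\Lambda Y(L)I\,\Bigl(1-\frac\eta2F(Z)\Bigr).
\end{equation}

\emph{Moves without a repair coin.} Invalid actions and $\bot$ have $\Delta_w=0$. Announcements have $\Delta_w=0$ by \eqref{eq:V2}. Lotteries have $\Delta_w=0$ by \eqref{eq:V1} and $Y(0)=1$.

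\emph{Queries.} Since $|L|\le\delta$, Lemma~\ref{lem:repair} shows that the repair branch contributes
\begin{equation}\label{eq:repairvalue}
p\cdot\frac\Lambda2\Bigl(\frac12+\frac2p\Psi\Bigr)=\frac{p\Lambda}4+\Lambda\Psi
\end{equation}
to $\E[V_w(s')\mid s,a]$. The nominal move has probability $1-p$ and divides the scale by $1-p$. By \eqref{eq:V1} and \eqref{eq:V2}, it contributes
\[
\Lambda Y(L)B_g(w)\Pr_{x\in\ell}[w(x)=g(x)]=f_w(s,g)-\Lambda\Psi.
\]
For the last audit query, the factor $B_g$ is the probability of keeping the claim. Adding the two contributions gives $\Delta_w=-p\Lambda/4$.

\emph{Checkpoints.} The repair branch again contributes \eqref{eq:repairvalue}. By \eqref{eq:V1} and \eqref{eq:V3}, the nominal move contributes
\begin{equation}\label{eq:nominal}
\frac{\lambda\Lambda I}3\Bigl[Y(L)+Y(L+u)+Y(L)\Bigl(1-\frac\eta2F\Bigr)\Bigr].
\end{equation}
We first average over $\zeta$. Under the uniform law, the signs $\sigma_i=\zeta_i(w(y_i))$ are independent, and $u=\eta\sum_i\sigma_i$. The sign $\zeta_i(g_\tau(y_i))$ equals $\sigma_i$ if $w(y_i)=g_\tau(y_i)$, and is independent of all the $\sigma$'s otherwise. Under the density \eqref{eq:post}, the mean of $Y(L+u)$ is therefore
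\[
\E\Bigl[\Bigl(1+\Bigl(\frac{Z_2}2-\frac{Z_1}{4m}\Bigr)\sigma_1\Bigr)Y\Bigl(L+\eta\sum_i\sigma_i\Bigr)\Bigr]
=\Bigl(1+\frac{\eta\beta}2\Bigr)Y(L)+\varphi_\beta(L).
\]
In \eqref{eq:nominal}, the term with $\varphi_\beta$ cancels $\Lambda\Psi$ from \eqref{eq:repairvalue}. With all expectations now conditional on the visible history,
\begin{equation}\label{eq:after}
\E[V_w(s')]=\frac{p\Lambda}4+\lambda\Lambda Y(L)I\Bigl(1+\frac\eta6\,\E[\beta-F]\Bigr).
\end{equation}
If $I=0$, then $f_w=0$ and we are done.

Let $I=1$. If $w|_{\ell_t}=g_t$ for all $t>\tau$, then $\chi=1$. Otherwise $w$ and some $g_t$ differ at $x_t^0$ or $x_t^1$, since both are affine on $\ell_t$. In that case $\chi$ has mean zero over $\xi$. By Table~\ref{tab},
\[
\E\bigl[\one\{Z_1=Z_2=1\}\chi\bigr]
=\frac1m\sum_{t=1}^m\one\{t\text{ is the last mistake and }w(x_t)=g_t(x_t)\}.
\]
The history is ordinary, so there is a last mistake $t$. If $t=m$, then $w(x_t)=g_t(x_t)$ because $I=1$. If $t<m$, then $w(x_t)=g_{t+1}(x_t)=g_t(x_t)$, because $g_{t+1}$ is correct and was a valid action. So the expectation equals $1/m$, and \eqref{eq:F} gives $\E[\beta-F]=1/(2m)$.

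The last factor in \eqref{eq:after} is thus $1+\eta/(12m)=1/\lambda$. Hence $\E[V_w(s')]=p\Lambda/4+f_w$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}
\begin{proof}
Consider a history that is ordinary for $w$. We compare the law of the next visible part and payoff in $\cP_w$ and $\cP_0$.

Away from checkpoints and final states, the laws agree by Lemma~\ref{lem:consistent}. At a checkpoint, the record has the same conditional law in both processes, and the branch is chosen independently of it. In a branch other than the silent one, the payoff is zero and the next visible part has the same law. In the silent branch, the next visible part does not depend on the record. The payoff there takes two values and has the same conditional mean in both processes, so it has the same law. At a final state, \eqref{eq:range} bounds the total variation distance by $f_w/(2R)\le e^{-D}$.

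Coupling the two processes step by step now bounds the distance between the transcripts by
\begin{equation}\label{eq:coupling}
Ne^{-D}+\Pr_{\cP_0}[\text{some history is not ordinary for }w].
\end{equation}
We bound the last probability for a uniform $w$, which is independent of the transcript in $\cP_0$.

\emph{Large levels.} As in the proof of Lemma~\ref{lem:linear}, the level passed on by each round is a function of the seed. Condition on all of the seed except the functions $\zeta$. This fixes the points $y_i$ and the rounds that contribute to the level. Then $L(w)$ is $\eta$ times a sum of at most $2mT$ independent uniform signs. Hoeffding's inequality gives
\[
\Pr[|L(w)|>\delta]\le2\exp\Bigl(-\frac{\delta^2}{4mT\eta^2}\Bigr)\le2e^{-m^2/2}\le2e^{-D}.
\]
Over all rounds, this contributes at most $2NTe^{-D}$.

\emph{Walks without a mistake.} Fix a round. Each new coordinate in its walk is uniform given the visible past. If the walk is cut short, complete it with fresh uniform coordinates for this argument. The points $x_k,x_{2k},\dots,x_{Dk}$ are then independent and uniform in $\F_q^k$.

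If the walk reaches its checkpoint without a mistake for $w$, then $w$ takes the claimed values at these $D$ points. Given the transcript, this has probability at most $q^{-r}$, where $r$ is the rank of the $D$ evaluation maps on $W$. Any set of fewer than $D$ points is annihilated by a nonzero element of $W$. By the Schwartz--Zippel lemma, that element vanishes at a uniform point with probability at most $k/q$. So each new point raises the rank with conditional probability at least $1-k/q$, and
\[
\E[q^{-r}]\le\Bigl(\frac{k+1}q\Bigr)^D\le e^{-D}.
\]
Over all rounds, this contributes at most $NTe^{-D}$. Substituting both bounds in \eqref{eq:coupling} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take the family of all $M_{w,\kappa}$. We have $\log q=O(k)$. By Lemma~\ref{lem:linear}, there is a constant $c_0$ such that $d$, $|\mathcal A|$, $H$, $C$, $\|\theta\|_2$, $4R$ and $\log|W|=D\log q$ are all at most $2^{c_0k^2}$. Choosing $k=\lfloor\sqrt{(\log_2n)/c_0}\rfloor$ gives the first two statements.

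Consider an algorithm that uses at most $e^{D/2}$ episodes, and draw $w$ and $\kappa$ uniformly. We extend the algorithm to a test. The test runs $\hat\pi$ for $(HR)^3$ further episodes, and accepts if the average total payoff exceeds $1/4$. It uses $N\le2e^{D/2}$ episodes in all. Below, $o(1)$ refers to $k\to\infty$ and is uniform over algorithms.

\emph{A good policy makes the test accept.} The return of an episode is $H/2$ plus its total payoff divided by $2R$. The initial state has $V_w=1$, so $J^*=H/2+1/(2R)$ by \eqref{eq:Qstar}. Since $n\ge4R$, a policy with $J^{\hat\pi}\ge J^*-1/n$ has expected total payoff at least $1/2$. Total payoffs lie in $[-HR,HR]$, so Hoeffding's inequality gives
\[
\Pr[\text{the test accepts}]\ge\Pr[J^{\hat\pi}\ge J^*-1/n]-o(1).
\]

\emph{The labels are useless.} Two of the indices $i$ used for labels coincide with probability at most $(NH)^2/U=o(1)$. Reveal $\kappa$ only when it is evaluated. Until an index repeats, each new label is uniform among the unused labels, whatever the record. A test that sees only visible histories can generate such labels itself. Run in $\cP_w$, it has the same acceptance probability up to $o(1)$.

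\emph{The test rarely accepts.} By Lemma~\ref{lem:tv}, replacing $\cP_w$ by $\cP_0$ changes that probability by at most $4NTe^{-D}=o(1)$. In $\cP_0$, every payoff has nonpositive mean given the past. By the Azuma--Hoeffding inequality, the test accepts there with probability $o(1)$.

Hence $\Pr[J^{\hat\pi}\ge J^*-1/n]=o(1)$ on average over the family. For large $n$ it is at most $0.01$ on some member. Finally, $D/2=2^{k-1}\ge2^{c\sqrt{\log n}}$ for a suitable $c>0$. Also $H\le m^{19}=(kD)^{19}$, which gives $D/2\ge H^{1/20}$ for large $k$.
\end{proof}

\end{document}
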